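\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Problem}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[Lower bounds for primal-dual splittings]{Instance-wise lower bounds
for primal-dual splittings with critical preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much the relaxed primal-dual algorithm can gain from the
tuning of its parameters on a fixed composite monotone inclusion. The cost
is the number of iterations needed to halve the distance to the solutions,
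in the metric of the preconditioners, from the worst starting point. We
prove that, on every inclusion with a solution, the unrelaxed algorithm
with critical preconditioners is optimal up to an absolute constant among
all smaller multiples of these preconditioners and all relaxation
sequences in $[0,2]$. For subdifferentials, a bounded change in the ratio
of the primal and dual step-sizes also changes the cost by a bounded
factor. This fails for general monotone operators and for block step-sizes:
in both cases a bounded change can reduce the cost to the order of its
square root, and no bounded change of critical or subcritical
preconditioners can do more. Finally, we construct a convex quadratic
program in $\ell^2$, symmetric in two blocks of constraints, on which the
algorithm with critical or subcritical step-sizes and constant relaxation
in $]0,2[$ converges strongly from every starting point if and only if the
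two dual step-sizes are different.
\end{abstract}

\maketitle

\section{Introduction}
This paper bounds the work that can be saved, on any single instance of
the following problem, by tuning the relaxed primal-dual splitting.

\begin{pro}\label{prob}
Given real Hilbert spaces $\H$ and $\G$, maximally monotone operators
$A\colon\H\to2^{\H}$ and $B\colon\G\to2^{\G}$, and a bounded linear
operator $L\colon\H\to\G$, find a point in the set
\[
Z=\{(x,u)\in\H\times\G\mid -L^*u\in Ax,\ Lx\in B^{-1}u\},
\]
which we suppose to be nonempty.
\end{pro}

We speak of the \emph{convex case} when $A=\partial f$ and $B=\partial g$
for proper lower semicontinuous convex functions $f$ and $g$. The
algorithm, which goes back to \cite{cp,condat,vu}, generates
$z_n=(x_n,u_n)$ by
\begin{equation}\label{alg}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
p_{n+1}=J_{\Upsilon A}(x_n-\Upsilon L^*u_n)\\
q_{n+1}=J_{\Sigma B^{-1}}\big(u_n+\Sigma L(2p_{n+1}-x_n)\big)\\
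z_{n+1}=(1-\lambda_n)z_n+\lambda_n(p_{n+1},q_{n+1}).
\end{array}\right.
\end{equation}
Here $\lambda_n\in[0,2]$, and $P=(\Upsilon,\Sigma)$ is a pair of strongly
monotone self-adjoint bounded linear operators. We call $P$
\emph{admissible} if $\|\sqrt\Sigma L\sqrt\Upsilon\|\le1$ and
\emph{critical} if equality holds. We write
$T_P\colon z_n\mapsto(p_{n+1},q_{n+1})$ and $tP=(t\Upsilon,t\Sigma)$.

Convergence for critical pairs is proved in \cite{condat} in the
finite-dimensional convex case with scalar step-sizes. Brice\~no-Arias and
Rold\'an \cite{BR} treat monotone operators and general preconditioners
under a closed range condition, which is removed in \cite{BCLN}. The case
for these parameters in \cite{BR,SDR} is numerical. In total variation
restoration, critical step-sizes perform best, relaxation saves about
$35\%$ of the iterations, and a separate step-size for each dual block
saves about $6\%$. We ask how large these three effects can be on an
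arbitrary instance.

Let $d_P$ be the distance to $Z$ for the norm given by
$\|(x,u)\|_P^2=\scal{x}{\Upsilon^{-1}x}+\scal{u}{\Sigma^{-1}u}$. We use
the following counts, with $\inf\varnothing=+\infty$:
\begin{align*}
h_P(z_0)&=\inf\{n\in\N\mid d_P(z_n)\le d_P(z_0)/2
 \text{ for some }\lambda_0,\dots,\lambda_{n-1}\in[0,2]\},\\
H(P)&=\sup\nolimits_{z}h_P(z),\\
N(P)&=\inf\{n\in\N\mid d_P(T_P^kz)\le d_P(z)/2
 \text{ for all }z\text{ and all }k\ge n\}.
\end{align*}
Thus $N(P)$ is the cost of the unrelaxed algorithm, while $H(P)\le N(P)$
allows the best relaxation sequence to be chosen in hindsight for each
starting point.

The lower bounds for \eqref{alg} that we know, such as those in
\cite{AHLL,LuYang}, exhibit a hard bilinear instance. They do not compare
two choices of parameters on a given problem. Such a comparison can be
drawn from the necessity of error bounds for linear convergence
\cite{LTT}, but it loses a square: it yields $N(P)=O(H(P')^2)$ for
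comparable admissible pairs $P$ and $P'$. Our main result removes the
square for proportional pairs. With an absolute constant $C$, every
instance, every admissible $P$, and every $t\in\left]0,1\right]$ satisfy
\begin{equation}\label{main1}
N(P)\le C\big(1+t\,H(tP)\big)\qquad\text{and}\qquad
N(tP)\le C\big(1+t^{-2}H(P)\big).
\end{equation}
Take $P$ critical. The first inequality says that neither subcritical
multiples nor relaxation can beat the unrelaxed critical algorithm by more
than a constant factor. The second bounds what criticality can gain. Both
come from a statement on individual orbits, which also applies when
convergence is not linear. In the convex case we prove in addition that,
for admissible $(\Upsilon,\Sigma)$,
\begin{equation}\label{main2}
(\forall\gamma>0)\quad N(\Upsilon,\Sigma)\le
C\max\{\gamma,\gamma^{-1}\}\big(1+H(\gamma\Upsilon,\gamma^{-1}\Sigma)\big).
\end{equation}
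Our constant is large, so these results concern orders of magnitude and
not percentages.

Hence, in the setting of \cite{condat}, a bounded change of admissible
step-sizes has a bounded effect. We show that each of the two extensions
in \cite{BR}, to monotone operators and to block step-sizes, destroys this
property, and that the square is then attained. Block step-sizes can even
decide whether convergence is strong or only weak.

Section~\ref{sec:pre} fixes notation and estimates relaxed fixed point
iterations in a degenerate metric. Section~\ref{sec:main} proves
\eqref{main1}, and Section~\ref{sec:convex} proves \eqref{main2}. The
examples are in Section~\ref{sec:ex}. The Appendix treats the unrelaxed
algorithm beyond the critical value.

\section{Notation and Preliminaries}\label{sec:pre}
We recall the proximal point form of \eqref{alg} and then compare relaxed
and unrelaxed iterations of one operator.

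\subsection{Notation}
We follow \cite{BC}. In particular, $J_A=(\id+A)^{-1}$, and $\iota_X$ is
the indicator function of $X$. The projection onto $X$ is $\Pi_X$. For a
monotone self-adjoint bounded linear operator $V$, we set
$\scal{\cdot}{\cdot}_V=\scal{\cdot}{V\cdot}$ and write $\|\cdot\|_V$ for
the associated seminorm. On $\H\oplus\G$ define
\[
M(x,u)=(Ax+L^*u)\times(B^{-1}u-Lx),\qquad
V_P(x,u)=(\Upsilon^{-1}x-L^*u,\ \Sigma^{-1}u-Lx).
\]
We write $V=V_P$ when $P$ is clear. The operator $M$ is maximally monotone
and its set of zeros is $Z$. Moreover (see \cite{HeYuan,BR}),
\begin{equation}\label{ppa}
p=T_Pz\quad\Leftrightarrow\quad V(z-p)\in Mp,
\end{equation}
so that $\operatorname{Fix}T_P=Z$ and $T_P=(V+M)^{-1}V$. The map
$(V+M)^{-1}$ is Lipschitz, since it sends $(y,v)$ to
$(p,J_{\Sigma B^{-1}}(\Sigma v+2\Sigma Lp))$ with
$p=J_{\Upsilon A}(\Upsilon y)$. If $P$ is admissible, then $V$ is monotone
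and we set
\[
\delta_P(z)=\inf_{\zeta\in Z}\|z-\zeta\|_V .
\]
We never assume that the range of $V$ is closed.

\subsection{Relaxed iterations in a degenerate metric}
By \eqref{ppa} and the monotonicity of $M$, the next lemma applies to
$T_P$ whenever $P$ is admissible. Its first two items are standard (see
\cite[Lemma~2.8]{BCLN}). The third is an estimate of Kobayashi's type
\cite{Kob}.

\begin{lem}\label{lem:km}
Let $V$ be a monotone self-adjoint bounded linear operator on a real
Hilbert space, and let $T$ be a self-map of this space such that $G=\id-T$
satisfies
\begin{equation}\label{coco}
(\forall z,z')\quad\scal{z-z'}{Gz-Gz'}_V\ge\|Gz-Gz'\|_V^2 .
\end{equation}
Let $z_{n+1}=z_n-\lambda_nGz_n$ with $\lambda_n\in[0,2]$. Then:
\begin{enumerate}
\item Each map $\id-\lambda_nG$ is nonexpansive for $\|\cdot\|_V$, and
every $\zeta\in\operatorname{Fix}T$ satisfies
$\|z_{n+1}-\zeta\|_V^2\le\|z_n-\zeta\|_V^2
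-\lambda_n(2-\lambda_n)\|Gz_n\|_V^2$.
\item The sequence $(\|Gz_n\|_V)_{n\in\N}$ is nonincreasing.
\item If $r=\sum_{k<n}\lambda_k$, then
$\|z_n-T^{\lfloor r\rfloor}z_0\|_V\le(1+2\sqrt r)\|Gz_0\|_V$.
\end{enumerate}
\end{lem}

\begin{proof}
(1): Expand the square and use \eqref{coco}.

(2): We may suppose $\lambda_n>0$. With $e=Gz_{n+1}-Gz_n$, \eqref{coco}
gives $\lambda_n\scal{Gz_n}{e}_V\le-\|e\|_V^2$. Hence
$\|Gz_{n+1}\|_V^2\le\|Gz_n\|_V^2+(1-2/\lambda_n)\|e\|_V^2$.

(3): Let $z(\cdot)$ be the piecewise affine path that visits $z_k$ at time
$\sum_{j<k}\lambda_j$, and let $z'(\cdot)$ be the one that visits
$z_i'=T^iz_0$ at time $i$. At almost every time in $[0,r]$ we have
$z=z_k-\alpha g$ and $z'=z_i'-\alpha'g'$, where $g=Gz_k$, $g'=Gz_i'$, and
$\alpha\in[0,\lambda_k]$ and $\alpha'\in[0,1]$ are the times elapsed since
the last nodes. By \eqref{coco}, the derivative of
$\frac12\|z-z'\|_V^2$ is at most
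\begin{multline*}
-\|g-g'\|_V^2+\scal{g-g'}{\alpha g-\alpha'g'}_V\\
=-(1-\alpha)\|g\|_V^2-(1-\alpha')\|g'\|_V^2
+(2-\alpha-\alpha')\scal{g}{g'}_V .
\end{multline*}
On the right, the first term has a nonpositive integral over each step
because $\lambda_k\le2$, the second is nonpositive, and the third is at
most $2\|Gz_0\|_V^2$ by (2). Thus
$\|z_n-z'(r)\|_V\le2\sqrt r\|Gz_0\|_V$. Finally,
$\|z'(r)-z'_{\lfloor r\rfloor}\|_V\le\|Gz_0\|_V$.
\end{proof}

\section{Lower bounds for Primal-Dual algorithms for monotone inclusions}
\label{sec:main}
The algorithms with pairs $P$ and $tP$ are nonexpansive for different
seminorms, and these are not equivalent when $P$ is critical and $t<1$. We
first find variables in which the two can be compared.

Let $P$ be admissible. To \emph{normalize with respect to $P$} is to pass
to the variables $(\Upsilon^{-1/2}x,\Sigma^{-1/2}u)$. This replaces $A$,
$B^{-1}$, and $L$ by $\sqrt\Upsilon A\sqrt\Upsilon$,
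$\sqrt\Sigma B^{-1}\sqrt\Sigma$, and $\sqrt\Sigma L\sqrt\Upsilon$.
Afterwards $\|L\|\le1$, the pair $tP$ is $(t\id,t\id)$, and $d_P$ is the
ordinary distance $d$ to $Z$. In these variables we write $T_t=T_{tP}$ and
\[
Q_t=tV_{tP}\colon(x,u)\mapsto(x-tL^*u,\ u-tLx).
\]
For $t\le1$, we set $|\cdot|_t=\|\cdot\|_{Q_t}$ and
$\delta_t=\inf_{\zeta\in Z}|\cdot-\zeta|_t$. Since $0\le Q_t\le2\,\id$, we
have $|z|_t\le\sqrt2\|z\|$ and $\|Q_tz\|\le\sqrt2|z|_t$. For every $t>0$
we can factor $T_t=R_t\circ S_t$, where
\begin{align*}
S_t(x,u)&=\big(p,\ u+tL(p-x)\big)\quad\text{with }p=J_{tA}(x-tL^*u),\\
R_t(x,u)&=\big(x,\ J_{tB^{-1}}(u+tLx)\big).
\end{align*}
Both factors fix every point of $Z$. The quantity $S_tz_n$ also appears in
the Lyapunov function of \cite[Lemma~4]{BUG}.

\begin{prop}\label{prop:factor}
In the setting of Problem~\ref{prob}, suppose that $\|L\|\le1$ and let
$t\in\left]0,1\right]$. Then:
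\begin{enumerate}
\item For all $z$ and $z'$,
\[
\|S_tz-S_tz'\|\le|z-z'|_t,\quad |R_tz-R_tz'|_t\le\|z-z'\|,\quad
\|R_tz-R_tz'\|\le2\|z-z'\|.
\]
In particular, $\delta_t(T_tz)\le d(S_tz)\le\delta_t(z)$.
\item If $\mu\in My$, then
\[
\|S_ty-y\|\le2t\|\mu\|,\quad\|T_ty-y\|\le3t\|\mu\|,\quad
|T_ty-y|_t\le2t\|\mu\|.
\]
The first two of these bounds also hold when $1<t^2\le4/3$.
\end{enumerate}
\end{prop}

\begin{proof}
(1): Write $z-z'=(\xi,\upsilon)$ and let $\pi$ be the first component of
$S_tz-S_tz'$. Since $J_{tA}$ is firmly nonexpansive,
$t\scal{L\pi}{\upsilon}\le\scal{\pi}{\xi}-\|\pi\|^2$. Therefore
\[
\|\pi\|^2+\|\upsilon+tL(\pi-\xi)\|^2
\le\|\upsilon\|^2-2t\scal{L\xi}{\upsilon}
+2\scal{\pi}{\xi}-\|\pi\|^2+\|\pi-\xi\|^2=|z-z'|_t^2 .
\]
Likewise, the second component $\kappa$ of $R_tz-R_tz'$ satisfies
$\|\kappa\|^2\le\scal{\kappa}{\upsilon+tL\xi}$, so that
\[
\|\xi\|^2-2t\scal{L\xi}{\kappa}+\|\kappa\|^2
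\le\|\xi\|^2+2\scal{\kappa}{\upsilon}-\|\kappa\|^2\le\|z-z'\|^2 .
\]
The third bound follows from $\|\kappa\|\le\|\upsilon\|+\|\xi\|$.

(2): Write $y=(x,u)$, $\mu=(\mu_1,\mu_2)$, and $T_ty=(p,q)$. We have
$x=J_{tA}(x-tL^*u+t\mu_1)$ and $u=J_{tB^{-1}}(u+tLx+t\mu_2)$. Hence
$\|p-x\|\le t\|\mu_1\|$ and $\|q-u\|\le t\|\mu_2\|+2t^2\|\mu_1\|$. This
gives $\|S_ty-y\|^2\le(1+t^2)t^2\|\mu\|^2$ and
$\|T_ty-y\|^2\le(2+4t^2)t^2\|\mu\|^2$. Finally, \eqref{ppa} and the
monotonicity of $M$ yield
$|T_ty-y|_t^2\le t\scal{\mu}{y-T_ty}\le3t^2\|\mu\|^2$.
\end{proof}

Taking $t=1$ and using Lemma~\ref{lem:km}(1), we obtain, for every
admissible $P$,
\begin{gather}
\|T_Pz-T_Pz'\|_P\le2\|z-z'\|_V,\qquad
d_P(T_Pz)\le2\delta_P(z)\le2\sqrt2\,d_P(z),\label{equiv}\\
\delta_P(T_Pz)^2+\|T_Pz-z\|_V^2\le\delta_P(z)^2.\label{descent}
\end{gather}

We now show that, for every $t$, the images of the iterates under $S_t$
approximately solve the same inclusion $-\dot w\in Mw$. Comparing
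approximate solutions through monotonicity is a classical idea for
evolution equations \cite{Kob,NS}.

\begin{prop}\label{prop:compare}
In the setting of Problem~\ref{prob}, suppose that $\|L\|\le1$ and fix
$y\in\H\oplus\G$. For $t>0$, let $w_t$ be the piecewise affine path with
$w_t(kt)=S_tT_t^ky$ for $k\in\N$, and set $m_t=-\dot w_t$. Then, for all
$s,t>0$ and $r\ge0$,
\begin{multline}\label{compare}
\|w_s(r)-w_t(r)\|^2
+\int_0^r\big(s\scal{m_s}{Q_sm_s}+t\scal{m_t}{Q_tm_t}\big)\\
\le\|w_s(0)-w_t(0)\|^2+2(s+s^2+t+t^2)\int_0^r\|m_s\|\,\|m_t\|.
\end{multline}
If, in addition, $s,t\le1$, $\mu\in My$, and $v=2\|\mu\|$, then
\begin{equation}\label{track}
\|m_t\|\le v\qquad\text{and}\qquad\|w_s(r)-w_t(r)\|^2\le(4+8r)v^2 .
\end{equation}
\end{prop}

\begin{proof}
Write $(x_k,u_k)=T_t^ky$, so that
$w_t(kt)=(x_{k+1},u_k+tL(x_{k+1}-x_k))$. On $\left]kt,(k+1)t\right[$,
\eqref{alg} gives
\begin{equation}\label{mt}
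m_t=\Big(\frac{x_{k+1}-x_{k+2}}t,\
\frac{u_k-u_{k+1}}t+L(2x_{k+1}-x_k-x_{k+2})\Big)\in M(x_{k+2},u_{k+1}).
\end{equation}
Set $F(a,b)=(0,La)$ and, on this interval, $\beta_t(r)=(k+1)t-r$. Then
\[
(x_{k+2},u_{k+1})=w_t((k+1)t)+t^2Fm_t=w_t+(t^2F-\beta_t\id)m_t .
\]
By the monotonicity of $M$, almost everywhere,
\begin{align*}
\frac12\frac{d}{dr}\|w_s-w_t\|^2
&\le\scal{m_s-m_t}{(s^2F-\beta_s\id)m_s-(t^2F-\beta_t\id)m_t}\\
&\le s^2\scal{m_s}{Fm_s}-\beta_s\|m_s\|^2
 +t^2\scal{m_t}{Fm_t}-\beta_t\|m_t\|^2\\
&\qquad+(s+s^2+t+t^2)\|m_s\|\,\|m_t\|.
\end{align*}
On every initial segment of a step, $m_t$ is constant and $\beta_t$ has
mean at least $t/2$. Since
$\scal{m}{Q_tm}=\|m\|^2-2t\scal{m}{Fm}$, integration yields
\eqref{compare}.

For $t\le1$, Proposition~\ref{prop:factor} and Lemma~\ref{lem:km}(2) give
$t\|m_t\|\le|T_ty-y|_t\le tv$ and $\|w_t(0)-y\|\le v$. The same holds for
$s$, and $Q_s$ and $Q_t$ are monotone. Thus \eqref{track} follows from
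\eqref{compare}.
\end{proof}

The next lemma extracts from a long run a segment along which almost no
progress is made.

\begin{lem}\label{lem:window}
Let $P$ be admissible, let $\varepsilon$ and $\eta$ be in
$\left]0,1/2\right]$, and suppose that
\[
d_P(T_P^nz)>\varepsilon\,d_P(z)\qquad\text{and}\qquad
n>24\eta^{-1}\ln(1/\varepsilon).
\]
Then there are integers $k\ge0$ and $\ell\ge2$ with
$k+2\ell<n\le18\,\ell\,\eta^{-1}\ln(1/\varepsilon)$ such that
$z_j=T_P^{k+j}z$ and $\delta=\delta_P(z_0)$ satisfy
\begin{equation}\label{window}
\delta_P(z_{2\ell})^2\ge(1-\eta)\delta^2>0\qquad\text{and}\qquad
\sum_{j<2\ell}\|z_{j+1}-z_j\|_V^2\le\eta\delta^2 .
\end{equation}
\end{lem}

\begin{proof}
Set $\nu=\lceil\eta^{-1}\ln(8/\varepsilon^2)\rceil
\le6\eta^{-1}\ln(1/\varepsilon)$ and $\ell=\lfloor(n-1)/(2\nu)\rfloor$.
Then $\ell\ge2$ and $2\nu\ell<n\le2\nu(\ell+1)\le3\nu\ell$. By
\eqref{descent} and \eqref{equiv},
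\[
\delta_P(T_P^{2\nu\ell}z)^2\ge\delta_P(T_P^{n-1}z)^2
>\frac{\varepsilon^2}8\delta_P(z)^2\ge(1-\eta)^\nu\delta_P(z)^2 .
\]
Hence the first part of \eqref{window} holds for some
$k\in\{0,2\ell,\dots,2(\nu-1)\ell\}$. The second part follows from it and
\eqref{descent}.
\end{proof}

For an integer $\ell\ge2$, we say that $z_0$ is \emph{$\ell$-slow for $P$}
if, for some $\delta>0$, the points $z_j=T_P^jz_0$ satisfy
\begin{equation}\label{slow}
\delta_P(z_0)\le\delta,\qquad\delta_P(z_{2\ell})\ge0.9\,\delta,\qquad
\sum_{j<2\ell}\|z_{j+1}-z_j\|_V^2\le10^{-4}\delta^2 .
\end{equation}
The middle iterate of such a segment is a hard starting point for all
admissible multiples of $P$ and all relaxations at once.

\begin{prop}\label{prop:hard}
In the setting of Problem~\ref{prob}, let $P$ and $tP$ be admissible, let
$z_0$ be $\ell$-slow for $P$, and set $y=T_P^\ell z_0$. Then
$\ell\le4\max\{t,t^2\}\,h_{tP}(y)$.
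\end{prop}

\begin{proof}
Normalize with respect to the larger of $P$ and $tP$. These pairs become
$(s\id,s\id)$ and $(s'\id,s'\id)$, where $\max\{s,s'\}=1$ and
$\max\{t,t^2\}=s'/s^2$. After $\delta$ is multiplied by $\sqrt s$,
\eqref{slow} holds with $\delta_s$ and $|\cdot|_s$. Set $\rho=\ell s^2/2$.
We must prove that $h_{tP}(y)\ge\rho/(2s')$. If $\rho<1$, then $s<1$ and
$s'=1$, and the claim holds because $y\notin Z$. So let $\rho\ge1$.

By \eqref{ppa}, $\mu=s^{-1}Q_s(z_{\ell-1}-z_\ell)\in My$.
Lemma~\ref{lem:km}(2) and \eqref{slow} give
$\ell\,|z_\ell-z_{\ell-1}|_s^2\le10^{-4}\delta^2$. Hence $v=2\|\mu\|$
satisfies
\[
v\le\sqrt\rho\,v\le0.02\,\delta .
\]
Let $n\le\rho/(2s')$, and let $y_n$ be obtained from $y$ by $n$ steps of
\eqref{alg} with the pair $tP$ and arbitrary $\lambda_k\in[0,2]$. Set
$r=\sum_{k<n}\lambda_k$, $j=\lfloor r\rfloor$, and
$i=\lfloor js'/s\rfloor$. Then $rs'\le\rho$ and
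$i\le\ell/2\le\ell-1$. Lemma~\ref{lem:km}(3),
Proposition~\ref{prop:factor}(2), and \eqref{track} yield
\begin{gather*}
|y_n-T_{s'}^jy|_{s'}\le(1+2\sqrt r)s'v\le3\sqrt\rho\,v,\\
\|w_{s'}(js')-w_s(js')\|\le4\sqrt\rho\,v,\qquad
\|w_s(js')-w_s(is)\|\le\sqrt\rho\,v .
\end{gather*}
Using Proposition~\ref{prop:factor}(1) twice, we deduce that
\begin{align*}
\sqrt2\,d(y_n)\ge\delta_{s'}(y_n)
&\ge d(w_{s'}(js'))-3\sqrt\rho\,v\\
&\ge d(w_s(is))-8\sqrt\rho\,v\\
&\ge\delta_s(z_{\ell+i+1})-8\sqrt\rho\,v\ \ge\ 0.74\,\delta .
\end{align*}
On the other hand, $d(y)\le d(S_sy)+v\le\delta_s(y)+v\le1.02\,\delta$.
Since $0.74/\sqrt2>0.51$, we conclude that $d(y_n)>d(y)/2$.
\end{proof}

We can now prove the main theorem. From here on, $C=3\cdot10^6$; we have
not tried to optimize this value.

\begin{teo}\label{teo:main}
In the setting of Problem~\ref{prob}, let $P$ be admissible, let
$\varepsilon\in\left]0,1/2\right]$, and let $z\in\H\oplus\G$ and $n\in\N$
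satisfy $d_P(T_P^nz)>\varepsilon\,d_P(z)$. Then there is a point
$y\in\{z,T_Pz,\dots,T_P^nz\}$ with $d_P(y)\ge\varepsilon\,d_P(z)/3$ such
that, for every $t>0$ for which $tP$ is admissible,
\begin{equation}\label{orbit}
n\le C\big(1+\max\{t,t^2\}\,h_{tP}(y)\big)\ln(1/\varepsilon).
\end{equation}
In particular, $N(P)\le C(1+\max\{t,t^2\}H(tP))$ for every such $t$.
\end{teo}

\begin{proof}
Set $\eta=10^{-4}$. If $n\le24\eta^{-1}\ln(1/\varepsilon)$, take $y=z$.
Otherwise, the point $z_0$ of Lemma~\ref{lem:window} is $\ell$-slow for
$P$. With $y=z_\ell$, Proposition~\ref{prop:hard} gives
\begin{equation}\label{72}
n\le72\,\eta^{-1}\max\{t,t^2\}\,h_{tP}(y)\ln(1/\varepsilon).
\end{equation}
By \eqref{equiv} and \eqref{descent},
$2\sqrt2\,d_P(y)\ge2\delta_P(T_P^{n-1}z)>\varepsilon\,d_P(z)$. Finally,
\eqref{orbit} with $\varepsilon=1/2$ yields
$N(P)\le1+C(1+\max\{t,t^2\}H(tP))\ln2$, which implies the last assertion.
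\end{proof}

\begin{rem}
\begin{enumerate}
\item We obtain \eqref{main1} by applying the theorem to $(P,t)$ and to
$(tP,1/t)$. The powers of $t$ cannot be improved. Take $\H=\R^2$,
$\G=\{0\}$, $\Upsilon=\id$, and a small $a>0$. Both $N(tP)$ and $H(tP)$
are of order $(ta)^{-1}$ if $A=a\,\id$, and of order $(ta)^{-2}$ if $A$ is
$a$ times a rotation by $\pi/2$.

\item Sublinear rates transfer as well. Let $\zeta\in Z$, $t\le1$, and
$b,c,p>0$. Suppose that, for every $\varepsilon>0$, suitable relaxations
with the pair $tP$ reach $d_P\le\varepsilon$ within $c\varepsilon^{-p}$
iterations from every $y$ with $\|y-\zeta\|_P\le3b$. By \eqref{equiv} and
Lemma~\ref{lem:km}(1), an orbit of $T_P$ that starts within distance $b$
of $\zeta$ stays in this ball. By \eqref{orbit}, it halves a current
distance $d$ within $1+C(1+tc(12/d)^p)$ iterations. Summing a geometric
series, it reaches $d_P\le\varepsilon\le b/2$ within
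$O(tc\varepsilon^{-p}+\ln(b/\varepsilon))$ iterations, with a constant
that depends only on $p$.

\item In the convex case, the unrelaxed algorithm with scalar step-sizes
$\tau$ and $\sigma$ converges for $\tau\sigma\|L\|^2<4/3$
\cite{LiYan,BUG}. Proposition~\ref{prop:super} shows that each fixed
enlargement of this kind also gains at most a constant factor.
\end{enumerate}
\end{rem}

\subsection{The convex case: changing the ratio of the step-sizes}
\label{sec:convex}
Let $P=(\Upsilon,\Sigma)$ be admissible, let $\gamma>0$, and set
\[
P^\gamma=(\gamma\Upsilon,\gamma^{-1}\Sigma),\quad
\omega=\max\{\gamma,\gamma^{-1}\},\quad
\alpha=\min\{1,\gamma\},\quad\beta=\min\{1,\gamma^{-1}\}.
\]
The pair $P^\gamma$ is admissible. Since $\alpha/\beta=\gamma$ and
$\alpha\beta=1/\omega$, the map
$\Lambda\colon(x,u)\mapsto(\alpha x,\beta u)$ satisfies
\begin{equation}\label{conj}
\omega\,\Lambda V_{P^\gamma}\Lambda=V_P=V .
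\end{equation}
Any point of $Z$ can be moved to the origin, by translating $f$ and $g^*$
and adding linear terms to them. The next result bounds the distance
between the orbits for $P$ and $P^\gamma$, at all times, by the progress
that the first one makes.

\begin{prop}\label{prop:ratio}
In the convex case of Problem~\ref{prob}, suppose that $0\in Z$. Fix $z_0$
and set $z_n=T_P^nz_0$, $\hat z_n=\Lambda^{-1}T_{P^\gamma}^n\Lambda z_0$,
and $e_n=z_n-\hat z_n$. Then
\begin{equation}\label{ratio}
(\forall n\in\N)\quad\|e_n\|_V^2+\sum_{k<n}\|e_{k+1}-e_k\|_V^2
\le(\omega-1)\big(\|z_0\|_V^2-\|z_n\|_V^2\big).
\end{equation}
\end{prop}

\begin{proof}
By \eqref{ppa} and \eqref{conj},
$V(\hat z_k-\hat z_{k+1})\in\hat M\hat z_{k+1}$, where
$\hat M=\omega\Lambda M\Lambda$, that is,
\[
\hat M(x,u)=\big(\beta^{-1}\partial f(\alpha x)+L^*u\big)\times
\big(\alpha^{-1}\partial g^*(\beta u)-Lx\big).
\]
We may assume that $f(0)=0$. Since $0\in\partial f(0)$, both $f$ and $f^*$
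are nonnegative. Let $a\in\partial f(x)$ and $b\in\partial f(y)$. In the
spirit of \cite{BH}, the Fenchel--Young inequality gives
\[
\alpha\scal xb+\beta\scal ya\le f(x)+f^*(b)+f(y)+f^*(a)
=\scal xa+\scal yb .
\]
Consequently,
\[
\scal{x-\alpha^{-1}y}{a-\beta^{-1}b}
=\scal xa-\omega\big(\alpha\scal xb+\beta\scal ya-\scal yb\big)
\ge-(\omega-1)\scal xa .
\]
The same holds for $g^*$, with $\alpha$ and $\beta$ exchanged. The terms
involving $L$ are skew, so
\[
(\forall m\in Mz)(\forall\hat m\in\hat M\hat z)\quad
\scal{z-\hat z}{m-\hat m}\ge-(\omega-1)\scal zm .
\]
It follows that
\begin{align*}
\|e_{k+1}\|_V^2-\|e_k\|_V^2+\|e_{k+1}-e_k\|_V^2
&=-2\scal{e_{k+1}}{e_k-e_{k+1}}_V\\
&\le2(\omega-1)\scal{z_{k+1}}{z_k-z_{k+1}}_V\\
&\le(\omega-1)\big(\|z_k\|_V^2-\|z_{k+1}\|_V^2\big).
\end{align*}
Sum over $k<n$ and use $e_0=0$.
\end{proof}

\begin{teo}\label{teo:convex}
In the convex case of Problem~\ref{prob}, let $P$, $\varepsilon$, $z$, and
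$n$ be as in Theorem~\ref{teo:main}, and let $\gamma>0$. Then there is
$y\in\H\oplus\G$ such that, for every $t>0$ for which $tP^\gamma$ is
admissible,
\[
n\le C\omega\big(1+\max\{t,t^2\}\,h_{tP^\gamma}(y)\big)\ln(1/\varepsilon).
\]
In particular, $N(P)\le C\omega(1+\max\{t,t^2\}H(tP^\gamma))$ for every
such $t$.
\end{teo}

\begin{proof}
Set $\eta=10^{-4}/(3\omega)$. We may assume that
$n>24\eta^{-1}\ln(1/\varepsilon)$. Take $\ell$, $(z_j)$, and $\delta$ from
Lemma~\ref{lem:window}, and choose the origin in $Z$ so that
$\|z_0\|_V^2\le(1+\eta)\delta^2$. We claim that $\Lambda z_0$ is
$\ell$-slow for $P^\gamma$.

At the index $2\ell$, the right-hand side of \eqref{ratio} is at most
$2(\omega-1)\eta\delta^2$. Hence, by \eqref{window} and the triangle
inequality,
\begin{equation}\label{c1}
\sum_{j<2\ell}\|\hat z_{j+1}-\hat z_j\|_V^2
\le\big(1+\sqrt{2(\omega-1)}\big)^2\eta\delta^2
\le3\omega\eta\delta^2=10^{-4}\delta^2 .
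\end{equation}
The set $Z$ consists of the saddle points of a convex-concave function, so
it is a product of two convex sets. Both contain $0$, and therefore
$\Lambda^{-1}Z\subset\omega Z$. For $\zeta\in Z$,
\begin{align*}
\|z_{2\ell}-\omega\zeta\|_V^2
&=\omega\|z_{2\ell}-\zeta\|_V^2-(\omega-1)\|z_{2\ell}\|_V^2
 +\omega(\omega-1)\|\zeta\|_V^2\\
&\ge\big(\omega(1-\eta)-(\omega-1)(1+\eta)\big)\delta^2
\ge(1-2\omega\eta)\delta^2 .
\end{align*}
Together with \eqref{ratio}, this gives
\begin{equation}\label{c2}
\inf_{\zeta\in Z}\|\hat z_{2\ell}-\Lambda^{-1}\zeta\|_V
\ge\big(\sqrt{1-2\omega\eta}-\sqrt{2\omega\eta}\big)\delta
\ge0.9\sqrt{1+\eta}\,\delta .
\end{equation}
By \eqref{conj}, the choice of the origin, \eqref{c2}, and \eqref{c1} imply
the three conditions in \eqref{slow} for $P^\gamma$ and $\Lambda z_0$,
with $\sqrt{(1+\eta)/\omega}\,\delta$ in place of $\delta$. This proves
the claim. Proposition~\ref{prop:hard} now yields \eqref{72} with
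$tP^\gamma$ in place of $tP$, and $72\eta^{-1}\le C\omega$. The last
assertion follows as in Theorem~\ref{teo:main}.
\end{proof}

\begin{rem}
\begin{enumerate}
\item In the convex case, if all orbits of $T_{P^\gamma}$ converge
strongly for one $\gamma>0$, then so do all orbits of $T_P$. Indeed, apply
\eqref{ratio} with starting point $z_k$. The tail $(z_n)_{n\ge k}$ stays
within a $\|\cdot\|_V$-distance of a convergent sequence that tends to $0$
as $k\to+\infty$. Thus $(z_n)_{n\in\N}$ is a Cauchy sequence for
$\|\cdot\|_V$, and also for the norm by \eqref{equiv}.

\item For $L=\id$ and $P=(\tau\id,\tau^{-1}\id)$, the points
$x_n-\tau u_n$ are the Douglas--Rachford iterates with step-size $\tau$
\cite{BR}. So, for two subdifferentials, changing this step-size by a
factor $\omega$ changes the cost by a factor $O(\omega)$, and it does not
affect strong convergence of the unrelaxed method from all starting points.
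\end{enumerate}
\end{rem}

\section{Examples}\label{sec:ex}
We now show that Theorem~\ref{teo:convex} extends neither to monotone
operators nor to separate changes of block step-sizes. To measure the
examples, we first record what error bounds give for arbitrary pairs. The
argument is the usual one (compare \cite{LTT}).

\begin{prop}\label{prop:square}
In the setting of Problem~\ref{prob}, let $P$ and $P'$ be admissible, and
let $\kappa\ge1$ satisfy
$\kappa^{-1}\|\cdot\|_P\le\|\cdot\|_{P'}\le\kappa\|\cdot\|_P$. Then
$N(P)\le4000\,\kappa^4(1+H(P'))^2$.
\end{prop}

\begin{proof}
Suppose that $H=H(P')<+\infty$, normalize with respect to $P'$, and let
$\mu\in My$. Some relaxed iterate $y_n$ from $y$, with $n\le H$, satisfies
$d(y_n)\le d(y)/2$. By Proposition~\ref{prop:factor} and
Lemma~\ref{lem:km}(2),
\[
d(y)-2\|\mu\|\le d(S_1y)\le\delta_1(y)\le\delta_1(y_n)+4H\|\mu\|
\le d(y)/\sqrt2+4H\|\mu\|.
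\]
Thus $d(y)\le14(1+H)\|\mu\|$. If we normalize with respect to $P$ instead,
this bound holds with an extra factor $\kappa^2$. Applying it to $y=T_1z$
and $\mu=Q_1(z-T_1z)$ gives $\delta_1(T_1z)\le c\,|T_1z-z|_1$, where
$c=28\kappa^2(1+H)$. By \eqref{descent} and \eqref{equiv},
$d(T_1^{k+1}z)^2\le8(1+c^{-2})^{-k}d(z)^2$. Since
$(1+c^{-2})^{c^2}\ge2$, we conclude that $N(P)\le5c^2+2$.
\end{proof}

All the examples are built on two identical oscillators joined by a
damper. For $\theta=(x^1,x^2,u^1,u^2)\in\R^4$ and positive $\tau$,
$\sigma_1$, and $\sigma_2$, set
\[
K\theta=(u^1+x^1-x^2,\ u^2+x^2-x^1,\ -x^1,\ -x^2),\qquad
D=\operatorname{diag}(\tau,\tau,\sigma_1,\sigma_2).
\]
The matrix $K$ is monotone and invertible. On the \emph{symmetric plane}
$\{x^1=x^2,\ u^1=u^2\}$ it is a rotation by $\pi/2$, so the damper is idle
there. Unequal step-sizes push trajectories off this plane. The underlying
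dichotomy for linear dynamics with partial damping is studied by Wang and
Chizat \cite{WC}.

\begin{lem}\label{lem:ode}
Suppose that $\sigma_1\ne\sigma_2$. Then:
\begin{enumerate}
\item $\|\theta\|_{D^{-1}}$ is strictly decreasing along every nonzero
solution of $\dot\theta=-DK\theta$.
\item If $U_a=\id-aDK+O(a^2)$ as $a\downarrow0$, there are $c_1,c_2>0$
such that $\|U_a^n\|\le c_1e^{-c_2an}$ for all $n\in\N$ and all small $a$.
\end{enumerate}
\end{lem}

\begin{proof}
(1): The derivative of $\|\theta\|_{D^{-1}}^2$ is $-2(x^1-x^2)^2$. Suppose
that $x^1=x^2$ on an interval. Differentiating twice gives $u^1=u^2$ and
$\sigma_1x^1=\sigma_2x^2$. Hence $x=0$ on this interval, and then $u=0$.

(2): As $a\downarrow0$, the powers $U_a^n$ with $n\le\lceil1/a\rceil$ stay
bounded, and $U_a^{\lceil1/a\rceil}\to e^{-DK}$. By (1), this limit is a
strict contraction for $\|\cdot\|_{D^{-1}}$.
\end{proof}

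\begin{prop}\label{prop:gap}
For every $a\in\left]0,1\right[$ there are finite-dimensional instances of
Problem~\ref{prob} with the following properties.
\begin{enumerate}
\item (Douglas--Rachford.) We have $\H=\G=\R^4$ and $L=\id$. The critical
pairs $P_\tau=(\tau\id,\tau^{-1}\id)$ satisfy $H(P_1)\ge1/(2a^2)$, whereas
$N(P_\tau)=O(1/a)$ as $a\downarrow0$ for every fixed $\tau\ne1$.
\item (Block step-sizes.) The instance is convex, $\G=\G_1\oplus\G_2$, and
$P=(\tau\id,\sigma_1\id\oplus\sigma_2\id)$ is admissible if and only if
$\tau\max\{\sigma_1,\sigma_2\}\le1$. Every such admissible pair with
$\sigma_1=\sigma_2$ satisfies $H(P)\ge1/(2a^2)$, whereas every fixed one
with $\sigma_1\ne\sigma_2$ satisfies $N(P)=O(1/a)$ as $a\downarrow0$.
\end{enumerate}
\end{prop}

\begin{proof}
In both instances $Z=\{0\}$. For the lower bounds we find a point
$z_0=(x_0,0)\ne0$ from which every relaxed orbit satisfies
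$\|z_n\|_V^2\ge(1-a^2)^n\|z_0\|_V^2$. This suffices: since
$\|z_0\|_V=\|z_0\|_P$, it gives $2\|z_n\|_P^2\ge(1-na^2)\|z_0\|_P^2$, so
halving requires $n\ge1/(2a^2)$.

(1): Let $X=\R^3\times\{0\}$, $Y=X^\perp$, and $B=\partial\iota_X$. Let
$A$ be the partial inverse of $aK$ defined by
\[
v\in Ap\quad\Leftrightarrow\quad\Pi_Xv+\Pi_Yp=aK(\Pi_Xp+\Pi_Yv).
\]
It is maximally monotone \cite{Spingarn}. We have $(x,u)\in Z$ if and only
if $x\in X$, $u\in Y$, and $K(x-u)=0$, so $Z=\{0\}$. For $z=(x,u)$, set
$\chi=x-\tau u$, so that $\|z\|_V^2=\|\chi\|^2/\tau$. Write
$\chi=p+\tau v$ with $v\in Ap$. Since $J_{\tau^{-1}B^{-1}}=\Pi_Y$, the
operator $T_{P_\tau}$ replaces $\chi$ by $\Pi_Xp+\tau\Pi_Yv$. It therefore
acts on $\theta=\Pi_X\chi+\tau^{-1}\Pi_Y\chi$ as $(\id+aDK)^{-1}$, where
$D=\operatorname{diag}(\tau,\tau,\tau,\tau^{-1})$.

If $\tau\ne1$, Lemma~\ref{lem:ode}(2) and \eqref{equiv} give
$N(P_\tau)=O(1/a)$. If $\tau=1$, take $x_0$ in the symmetric plane. A step
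with relaxation $\lambda$ keeps $\chi$ in this plane and multiplies
$\|\chi\|^2$ by $(1+(1-\lambda)^2a^2)/(1+a^2)\ge1-a^2$.

(2): Let $\H=\R^2\times\R^2$ and $\G_1=\G_2=\R^2$. Take $A=\partial f$,
$B=\partial(g_1\oplus g_2)$, and $L=(L_1,L_2)$, where
\[
f(x,\xi)=\frac a2(x^1-x^2)^2+\iota_{\{0\}}(\xi),\quad
g_i^*(u^i,\upsilon^i)=\iota_{\{0\}}(\upsilon^i),\quad
L_i(x,\xi)=(ax^i,\xi^i).
\]
The variables $\xi$ and $\upsilon$ only serve to make
$\|\sqrt\Sigma L\sqrt\Upsilon\|^2=\tau\max\{\sigma_1,\sigma_2\}$, and
$T_P$ sends them to $0$. On $(x,u)\in\R^4$, $M$ acts as $aK$, and $T_P$
acts as a matrix $\id-aDK+O(a^2)$. Hence $Z=\{0\}$, and
Lemma~\ref{lem:ode}(2) settles the case $\sigma_1\ne\sigma_2$.

If $\sigma_1=\sigma_2=\sigma$, the symmetric plane is invariant. Set
$b=a\sqrt{\tau\sigma}\le a$. In normalized coordinates on this plane, a
step with relaxation $\lambda$ is
$(x,u)\mapsto(x-\lambda bu,\ \lambda bx+(1-2\lambda b^2)u)$. It multiplies
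the squared seminorm $x^2-2bxu+u^2$ by
$1-\lambda(2-\lambda)b^2\ge1-a^2$.
\end{proof}

Thus the exponent $2$ in Proposition~\ref{prop:square} is optimal for
every $\kappa>1$, even in the convex case.

Our last example chains infinitely many such oscillators. Set
$a_j=2^{-4^j}$ for $j\in\N$. For $z\in\ell^2(\N;\R^2)$, we call
$z[j]=(z^1[j],z^2[j])$ the \emph{level} $j$ of $z$. Let $\H$ consist of
the even levels, and let $\G_i$ consist of the $i$th components of the odd
levels. Consider the convex quadratic program
\begin{equation}\label{qp}
\min_{x\in\H,\ x\ge0}\ \frac12\sum_{j\text{ even}}a_j(x^1[j]-x^2[j])^2
\quad\text{subject to}\quad L_1x\le0,\ L_2x\le0,
\end{equation}
where $(L_ix)[j]=a_{j-1}x^i[j-1]-a_jx^i[j+1]$ for odd $j$. It is the
convex case of Problem~\ref{prob} in which $f$ is the objective plus
$\iota_{\{x\ge0\}}$, $g$ is the indicator function of the nonpositive cone
of $\G=\G_1\oplus\G_2$, and $L=(L_1,L_2)$. Exchanging the indices $1$ and
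$2$ leaves the problem unchanged.

\begin{teo}\label{teo:strong}
For \eqref{qp} we have $Z=\{0\}$. Let
$P=(\tau\id,\sigma_1\id\oplus\sigma_2\id)$ be admissible, and let
$\lambda_n\equiv\lambda\in\left]0,2\right[$. Then the sequence generated
by \eqref{alg} converges strongly for every starting point if and only if
$\sigma_1\ne\sigma_2$.
\end{teo}

\begin{proof}
Let $\mathcal C$ be the nonnegative cone of $\ell^2(\N;\R^2)$. Then
$M=\partial\iota_{\mathcal C}+\mathcal K$, where
\[
(\mathcal Kz)[j]=a_jz[j+1]-a_{j-1}z[j-1]+a_j\Gamma_jz[j].
\]
Here the middle term is absent for $j=0$, and
$\Gamma_j=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for
even $j$, while $\Gamma_j=0$ for odd $j$. Set
$U=(1-\lambda)\id+\lambda T_P$, which is nonexpansive for $\|\cdot\|_V$.
The implied constants below never depend on $k$ or $n$.

\emph{Step 1: a small residual empties the low levels.} Let $\mu\in Mp$.
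Then $p\ge0$ and $\mu\le\mathcal Kp$ componentwise. At level $j+1$, since
$a_{j+1}=a_j^4$, this gives
\[
\|p[j]\|\le a_j^3\big(2\|p[j+1]\|+\|p[j+2]\|\big)+\|\mu\|/a_j .
\]
Sum over $j<k$, and use $3a_j^3\le3/8$ to absorb the levels below $k$ on
the right. We obtain
\begin{equation}\label{low}
(\forall k\ge2)\quad
\sum_{j<k}\|p[j]\|\le7a_{k-2}^3\|p\|+4\|\mu\|/a_{k-1}.
\end{equation}
Taking $\mu=0$ and letting $k\to+\infty$ shows that $Z=\{0\}$.

\emph{Step 2: motion between two levels.} For $k\ge1$, let $I_k$ place
$\theta=(\theta',\theta'')\in\R^2\times\R^2$ at the levels $k$ and $k+1$.
Let $D_k$ be the diagonal matrix of the step-sizes of these levels, and
set $K_k\theta=(\theta''+\Gamma_k\theta',-\theta')$. These matrices depend
only on the parity of $k$, and they equal $D$ and $K$ for even $k$. Fix a
parity, a number $r_0>0$, and a solution of $\dot\theta=-D_kK_k\theta$
that is nonnegative on $[0,r_0]$. We claim that, for large $k$ of this
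parity,
\begin{equation}\label{stage}
\|U^{l_k}I_k\theta(0)-I_k\theta(r_0)\|_V=O(a_{k-1}),\quad\text{where}\quad
l_k=\Big\lceil\frac{r_0-a_k}{\lambda a_k}\Big\rceil .
\end{equation}
Let $0\le r\le r_0-a_k$ and $\theta^+=\theta(r+a_k)$. At level $k-1$, the
vector $I_k\theta^+$ vanishes and $\mathcal KI_k\theta^+$ is nonnegative,
so the normal cone can cancel this level. Hence $MI_k\theta^+$ contains a
vector $m=a_kI_kK_k\theta^++O(a_{k+1})$. Moreover,
\[
VI_k=I_kD_k^{-1}+O(a_{k-1})\quad\text{and}\quad
\theta^+-\theta(r)=-a_kD_kK_k\theta^++O(a_k^2).
\]
Therefore $VI_k\theta^++m=VI_k\theta(r)+O(a_{k-1}a_k)$. Applying the
Lipschitz map $(V+M)^{-1}$, we get
$T_PI_k\theta(r)=I_k\theta^++O(a_{k-1}a_k)$, and thus
\[
UI_k\theta(r)=I_k\theta(r+\lambda a_k)+O(a_{k-1}a_k).
\]
Add these errors over $r=j\lambda a_k$ for $j<l_k$. Since
$|l_k\lambda a_k-r_0|\le a_k$, \eqref{stage} follows.

\emph{Step 3: equal step-sizes.} Suppose that $\sigma_1=\sigma_2=\sigma$.
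Let $e_k$ be supported on level $k$, with value $\sqrt\tau(1,1)$ for even
$k$ and $\sqrt\sigma(1,1)$ for odd $k$. Then $\|e_k\|_V=\sqrt2$. Step~2
applies to
\[
I_k\theta(r)=\cos(\sqrt{\tau\sigma}\,r)e_k
+\sin(\sqrt{\tau\sigma}\,r)e_{k+1},\qquad
r_0=\frac\pi{2\sqrt{\tau\sigma}},
\]
and gives $\|U^{l_k}e_k-e_{k+1}\|_V=O(a_{k-1})$. Choose $k_0$ so that
these errors, for $k\ge k_0$, have sum at most $1$. Then
$\|U^ne_{k_0}\|_V\ge\sqrt2-1$ for infinitely many $n$. A strong limit
would belong to $Z=\{0\}$, so this orbit does not converge strongly.

\emph{Step 4: unequal step-sizes.} Suppose that $\sigma_1\ne\sigma_2$, fix
$z_0$, and set $z_n=U^nz_0$ and $y_n=T_Pz_n$. By Lemma~\ref{lem:km},
$\|z_n\|_V$ decreases to some $\rho\ge0$, and
$\|z_n-y_n\|_V=O(n^{-1/2})$. The sequence $(y_n)$ is bounded by
\eqref{equiv}, and so is $(z_n)$ because $|1-\lambda|<1$.

Set $n_k=a_{k-1}^{-3}$. The vector $V(z_{n_k}-y_{n_k})\in My_{n_k}$ has
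norm $O(a_{k-1}^{3/2})$. By \eqref{low}, the part of $y_{n_k}$ below level
$k$ tends to $0$. Next, let $\Pi_k$ be the projection onto the levels
above $k$. At these levels, the rows of $\mathcal K$ and of the
off-diagonal part of $V$ form operators of norm $O(a_k)$. So \eqref{ppa}
gives $\Pi_ky_n=\Pi_{\mathcal C}\Pi_kz_n+O(a_k)$. The map
$(1-\lambda)\id+\lambda\Pi_{\mathcal C}$ is nonexpansive and fixes $0$,
whence $\|\Pi_kz_{n+1}\|\le\|\Pi_kz_n\|+O(a_k)$ and
\[
\|\Pi_ky_{n_k}\|\le\|\Pi_kz_0\|+O(n_ka_k)=\|\Pi_kz_0\|+O(a_{k-1})\to0 .
\]
Pass to a subsequence of even $k$ along which $y_{n_k}[k]\to\xi\ge0$. Then
$\|z_{n_k}-I_k(\xi,0)\|_V\to0$, and $\rho=\|(\xi,0)\|_{D^{-1}}$.

Suppose that $\xi\ne0$, and let $\theta=(x,u)$ solve
$\dot\theta=-DK\theta$ with $\theta(0)=(\xi,0)$. For each $i$, either
$x^i(0)>0$, or $x^i(0)=0$ and $\dot x^i(0)=\tau\xi^{3-i}>0$. Since also
$\dot u^i=\sigma_ix^i$, the solution is nonnegative on some interval
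$[0,r_0]$ with $r_0>0$. By \eqref{stage} and Lemma~\ref{lem:ode}(1),
\[
\rho=\lim_k\|z_{n_k+l_k}\|_V=\lim_k\|I_k\theta(r_0)\|_V
=\|\theta(r_0)\|_{D^{-1}}<\|\theta(0)\|_{D^{-1}}=\rho,
\]
a contradiction. Hence $\rho=0$. Then $y_n\to0$ by \eqref{equiv}, and
$z_n\to0$ because $|1-\lambda|<1$.
\end{proof}

\begin{rem}
All the sequences in Theorem~\ref{teo:strong} converge weakly to $0$
\cite[Corollary~2.10]{BCLN}. Failure of strong convergence is known for
Douglas--Rachford splitting \cite{BuiComb,BLW}, and the idea of carrying
an orbit through successive coordinate planes with summable errors is that
of Hundal's example \cite{Hundal}. What Theorem~\ref{teo:strong} adds is
that, on one convex problem, the failure occurs for all admissible scalar
step-sizes and disappears for every admissible choice of two different dual
step-sizes, however close they are.
\end{rem}

\section{Appendix}
The following result goes beyond admissible pairs. As in \cite{LiYan,BUG},
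the loss of positivity of $V$ is compensated by an inequality between
consecutive iterates.

\begin{prop}\label{prop:super}
For every $t\in\left]1,2/\sqrt3\right[$ there is a constant $C_t$,
depending only on $t$, such that every instance of Problem~\ref{prob} and
every admissible $P$ satisfy $N(P)\le C_t(1+N(tP))$.
\end{prop}

\begin{proof}
Normalize with respect to $P$. The implied constants below depend only on
$t$, and $\eta\in\left]0,1/2\right]$ is chosen at the end. Suppose that
$d(T_1^nz)>d(z)/2$ with $n>24\eta^{-1}\ln2$, and take $\ell$, $(z_j)$, and
$\delta$ from Lemma~\ref{lem:window}. Set $y=z_\ell$,
$\mu=Q_1(z_{\ell-1}-z_\ell)\in My$, and $v=2\|\mu\|$. As in
Proposition~\ref{prop:hard}, $\ell v^2\le8\eta\delta^2$ and
$d(y)\le\delta+v$.

Write $(x_k,u_k)=T_t^ky$, and let $c_k=(a_k,b_k)$ be the vector in
\eqref{mt}. For $k\ge1$, we have $a_k-L^*u_{k+1}\in Ax_{k+2}$ and
$a_{k-1}-L^*u_k\in Ax_{k+1}$, as well as
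\[
x_{k+2}-x_{k+1}=-ta_k,\qquad u_{k+1}-u_k=-tb_k+t^2L(a_k-a_{k-1}).
\]
Split $\id-t^2L^*L=t^2(\id-L^*L)-(t^2-1)\id$, and set
$E=t^2(\id-L^*L)+(t^2-1)\id\ge0$. The monotonicity of $A$ and Young's
inequality, applied to each of the two summands, give
\begin{align*}
-t\scal{La_k}{b_k}&\ge\scal{a_k}{(\id-t^2L^*L)(a_k-a_{k-1})}\\
&\ge\tfrac12\big(\|a_k\|_E^2-\|a_{k-1}\|_E^2\big)-2(t^2-1)\|a_k\|^2 .
\end{align*}
We use this for one half of the cross term in $\scal{c_k}{Q_tc_k}$, and
the Cauchy--Schwarz inequality for the other half:
\[
\scal{c_k}{Q_tc_k}\ge(3-2t^2)\|a_k\|^2-t\|a_k\|\,\|b_k\|+\|b_k\|^2
+\tfrac12\big(\|a_k\|_E^2-\|a_{k-1}\|_E^2\big).
\]
Since $t^2<4/3$, the first three terms add up to at least
$\kappa\|c_k\|^2$ for some $\kappa>0$ that depends only on $t$. Moreover,
$\|c_0\|=O(v)$ by Proposition~\ref{prop:factor}(2) and the Lipschitz
continuity of $S_t$. With $j=\lfloor\ell/2\rfloor\ge1$, it follows that
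\[
\sum_{k<j}\scal{c_k}{Q_tc_k}\ge\kappa\sum_{k<j}\|c_k\|^2-O(v^2).
\]
Insert this in \eqref{compare} with $s=1$ and $r=jt<\ell$. We have
$\|m_1\|\le v$ and $\|w_1(0)-w_t(0)\|=O(v)$, so Young's inequality yields
\[
\|w_1(r)-w_t(r)\|^2+\sum_{k<j}\|c_k\|^2=O(\ell v^2)=O(\eta\delta^2).
\]
Now $\|w_t(r)-T_t^jy\|\le2\|x_{j+1}-x_j\|\le2t\|c_{j-1}\|$, and
Proposition~\ref{prop:factor}(1) gives
$d(w_1(r))\ge d(w_1(\lfloor r\rfloor))-v\ge\delta_1(z_{2\ell})-v$.
Altogether,
\[
d(T_t^jy)\ge\big(1-O(\sqrt\eta)\big)\delta\qquad\text{and}\qquad
d(y)\le\big(1+O(\sqrt\eta)\big)\delta .
\]
Fix $\eta$, depending only on $t$, so small that $d(T_t^jy)>d(y)/2$. Then
$N(tP)\ge j+1\ge\ell/2$, and therefore $n\le36\eta^{-1}N(tP)\ln2$. Hence
$N(P)\le1+36\eta^{-1}(1+N(tP))$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, and M. Lubin, Faster
first-order primal-dual methods for linear programming using restarts and
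sharpness, \emph{Math. Program.} 201 (2023), 133--184.
\bibitem{BUG} S. Banert, M. Upadhyaya, and P. Giselsson, The
Chambolle--Pock method converges weakly with $\theta>1/2$ and
$\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BCLN} K. Bredies, E. Chenchene, D. A. Lorenz, and E. Naldi,
Degenerate preconditioned proximal point algorithms, \emph{SIAM J. Optim.}
32 (2022), 2376--2401. Numbering as in arXiv:2109.11481.
\bibitem{BH} H. Br\'ezis and A. Haraux, Image d'une somme d'op\'erateurs
monotones et applications, \emph{Israel J. Math.} 23 (1976), 165--186.
\bibitem{BR} L. M. Brice\~no-Arias and F. Rold\'an, Primal-dual splittings
as fixed point iterations in the range of linear operators,
arXiv:1910.02329.
\bibitem{SDR} L. M. Brice\~no-Arias and F. Rold\'an,
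Split-Douglas--Rachford algorithm for composite monotone inclusions and
split-ADMM, \emph{SIAM J. Optim.} 31 (2021), 2987--3013.
\bibitem{BuiComb} M. N. B\`ui and P. L. Combettes, The Douglas--Rachford
algorithm converges only weakly, \emph{SIAM J. Control Optim.} 58 (2020),
1118--1120.
\bibitem{BLW} M. N. B\`ui, H. Luo, and X. Wang, The Douglas--Rachford
algorithm for normal cones converges only weakly, arXiv:2610.26147.
\bibitem{cp} A. Chambolle and T. Pock, A first-order primal-dual algorithm
for convex problems with applications to imaging, \emph{J. Math. Imaging
Vision} 40 (2011), 120--145.
\bibitem{condat} L. Condat, A primal-dual splitting method for convex
optimization involving Lipschitzian, proximable and linear composite
terms, \emph{J. Optim. Theory Appl.} 158 (2013), 460--479.
\bibitem{HeYuan} B. He and X. Yuan, Convergence analysis of primal-dual
algorithms for a saddle-point problem: from contraction perspective,
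\emph{SIAM J. Imaging Sci.} 5 (2012), 119--149.
\bibitem{Hundal} H. S. Hundal, An alternating projection that does not
converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.
\bibitem{Kob} Y. Kobayashi, Difference approximation of Cauchy problems
for quasi-dissipative operators and generation of nonlinear semigroups,
\emph{J. Math. Soc. Japan} 27 (1975), 640--665.
\bibitem{LiYan} Y. Li and M. Yan, On the improved conditions for some
primal-dual algorithms, arXiv:2201.00139.
\bibitem{LuYang} H. Lu and J. Yang, On the infimal sub-differential size
of primal-dual hybrid gradient method and beyond, arXiv:2206.12061.
\bibitem{LTT} D. R. Luke, M. Teboulle, and N. H. Thao, Necessary
conditions for linear convergence of iterated expansive, set-valued
mappings, \emph{Math. Program.} 180 (2020), 1--31.
\bibitem{NS} R. H. Nochetto and G. Savar\'e, Nonlinear evolution governed
by accretive operators in Banach spaces: error control and applications,
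\emph{Math. Models Methods Appl. Sci.} 16 (2006), 439--477.
\bibitem{Spingarn} J. E. Spingarn, Partial inverse of a monotone operator,
\emph{Appl. Math. Optim.} 10 (1983), 247--265.
\bibitem{vu} B. C. V\~u, A splitting algorithm for dual monotone
inclusions involving cocoercive operators, \emph{Adv. Comput. Math.} 38
(2013), 667--681.
\bibitem{WC} G. Wang and L. Chizat, Local convergence of gradient methods
for min-max games: partial curvature generically suffices,
arXiv:2305.17275.
\end{thebibliography}

\end{document}
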